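\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}
\usepackage[small]{caption}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[section]
\newcommand{\htau}{\hat{\tau}}
\newcommand{\kl}{\mathrm{kl}}

\title{Good Allocations by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to target a scarce treatment is to estimate its effect in each of $M$ groups and treat the groups with the largest estimates. Casacuberta and Hardt proved that, when the effects do not cluster, estimates with error $\Theta(\sqrt{\epsilon})$ already give a $(1-\epsilon)$-optimal allocation. We derive their theorem from one observation: if every true effect close to the algorithm's cut-off is rounded to that cut-off, the algorithm's allocation becomes exactly optimal. The proof takes a few lines. It uses neither the optimal set nor its threshold, and it pairs no groups with one another. It also improves the constant in the sample bound by a factor of four.
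\end{abstract}

\section{Introduction}

A program that can serve only some schools or clinics has to choose among them, usually on the basis of a noisy trial. Estimating the treatment effect in each of $M$ groups to within $\epsilon$ takes on the order of $M/\epsilon^2$ samples. Casacuberta and Hardt~\cite{CH26} showed that choosing well is much cheaper. If the effects are spread out, a nearly optimal choice needs a number of samples that is only linear in $1/\epsilon$.

Their proof compares the algorithm's allocation with the optimal one. It relates the estimated threshold to the true threshold, finds a band outside which the two allocations agree, and bounds the value of each inside the band.

We ask instead how far the \emph{instance} must move for the algorithm to be right. It is enough to move the few effects near the algorithm's own cut-off, each by at most the estimation error. The total movement bounds the loss, and the theorem follows.

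\subsection{Our contributions}

There are $M$ groups, called \emph{units}, with effects $\tau(u)\in[0,1]$, and a budget to treat $K$ of them. The value of an allocation is the sum of the effects of its units, and $V^*$ is the largest possible value. We give a new proof of the main theorem of~\cite{CH26} (their Theorem~1, made precise in their Theorems~7 and~8).

\begin{theorem}[Informal]
Suppose that no short interval holds too many treatment effects. Then, for every budget, treating the units with the largest estimates is $(1-\epsilon)$-optimal with probability $1-\delta$ after $O(M\ln(2M/\delta)/\epsilon)$ samples.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}, which keeps the algorithm and hypotheses of~\cite{CH26}. Its whole proof is Lemma~\ref{lem:round}, pictured in Figure~\ref{fig:round}, and a union bound. For estimation error $\rho$ and regularity constant $c$, we bound the loss by $2c\rho^2M$, where the original proof gives $8c\rho^2M$.

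\begin{figure}[t]
\centering
\begin{tikzpicture}
\fill[blue!12] (3,-0.55) rectangle (5,1.75);
\draw[dashed] (4,-0.55) -- (4,1.75);
\node[below] at (3,-0.55) {\small $\theta-\rho$};
\node[below] at (4,-0.55) {\small $\theta$};
\node[below] at (5,-0.55) {\small $\theta+\rho$};
\draw[->] (0,1.3) node[left] {\small True effects} -- (8,1.3);
\draw[->] (0,0) node[left] {\small Rounded effects} -- (8,0);
\foreach \x in {0.6,1.5,2.4,3.3,4.4} \draw[fill=white] (\x,1.3) circle (0.09);
\foreach \x in {3.7,4.8,5.6,6.5,7.4} \fill (\x,1.3) circle (0.09);
\foreach \x in {0.6,1.5,2.4} \draw[fill=white] (\x,0) circle (0.09);
\foreach \x in {5.6,6.5,7.4} \fill (\x,0) circle (0.09);
\foreach \y in {-0.33,-0.11} \draw[fill=white] (4,\y) circle (0.09);
\foreach \y in {0.11,0.33} \fill (4,\y) circle (0.09);
\end{tikzpicture}
\caption{The algorithm treats the filled units. Once the effects within $\rho$ of its cut-off $\theta$ are rounded to $\theta$, no untreated unit is better than a treated one.}
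\label{fig:round}
\end{figure}

\paragraph{Discussion and limitations.}
As in~\cite{CH26}, the constant in the sample bound depends on $c$ and on $V^*/M$, and hence on the budget. Section~\ref{sec:small} shows that no algorithm achieves the bound with one constant for all budgets. For completeness we also recover the separation between allocation and estimation (Theorem~\ref{thm:uniform}). Finally, Section~\ref{sec:log} removes the factor $\ln M$ when the estimates are sample means. The proof of the main theorem uses none of these three complements.

\subsection{Related work}

The quadratic relation between estimation error and decision loss is well known. Audibert and Tsybakov~\cite{AT07} prove it for plug-in classifiers under a margin condition: mistakes occur only near the decision threshold, where they are both rare and cheap. Qian and Murphy~\cite{QM11} and Luedtke and Chambaz~\cite{LC17} give versions for treatment rules. In these results the threshold is fixed in advance. Under a budget, the true and estimated thresholds differ. Casacuberta and Hardt~\cite[Section~3]{CH26} handle this with a three-part lemma on the two thresholds and about ten auxiliary claims.

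The shortest earlier route that we know of is an exchange argument, used by Coey and Hung~\cite[proof of Theorem~1]{CoH22} for empirical Bayes selection. In the present setting it goes as follows. Let $S$ be the chosen set, $S^*$ the optimal set, and $\tau_K$ the optimal threshold. Comparing the estimated values of the two sets bounds the loss by $2\rho\,|S^*\setminus S|$. Next, each missed unit is paired with a wrongly chosen one. A chain of inequalities through both of their estimates places the missed effect in $[\tau_K,\tau_K+2\rho]$. Counting the effects there gives $4c\rho^2M$. Pairing also underlies recent stability bounds for top-$K$ selection, such as~\cite[Lemma~3]{Q26}. Our proof dispenses with the comparison of estimated values, the pairing, and the location of the mistakes relative to $\tau_K$. It counts effects in an interval that depends on the data, which is permitted because the hypothesis of~\cite{CH26} covers all intervals.

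The ingredients are classical. That a threshold rule is optimal for whatever budget it spends is the principle behind the Neyman--Pearson lemma~\cite{NP33} and Everett's multiplier method~\cite{Eve63}. Viewing a computed answer as the exact answer to a nearby problem is backward error analysis~\cite{Wil63}. Our contribution is to use these ideas to run the fixed-threshold calculation of~\cite{AT07} at the \emph{estimated} cut-off. We are not aware of an earlier proof of the theorem along these lines.

\section{Notation \& Preliminaries}

We use the model of~\cite{CH26}. An \emph{allocation} is a set $S$ of $K$ of the $M$ units, with value $V(S)=\sum_{u\in S}\tau(u)$. It is \emph{$(1-\epsilon)$-optimal} if $V(S)\ge(1-\epsilon)V^*$. Throughout, $\epsilon,\delta\in(0,1)$ and $v=V^*/M$. If $V^*=0$, for instance when $K=0$, every allocation is optimal and no samples are needed. We therefore assume $v>0$. Effects may be tied, and we count them with multiplicity.

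\begin{definition}[Estimation oracle]
On input $(u,\rho,\eta)$, the oracle spends $O(\ln(2/\eta)/\rho^2)$ samples and returns a number $\htau(u)$ such that $|\htau(u)-\tau(u)|\le\rho$ with probability at least $1-\eta$.
\end{definition}

\begin{definition}[Regularity]
The effects are \emph{$r$-regular with constant $c\ge1$} if every interval $I\subseteq[0,1]$ of length $|I|\ge2r$ contains at most $c|I|M$ of them.
\end{definition}

The same bound then holds for every real interval $I$ of length at least $2r$. It is trivial if $|I|>1$. Otherwise $I\cap[0,1]$ lies in a subinterval of $[0,1]$ of length $|I|$.

\section{Rounding to the estimated cut-off}

We analyze the non-adaptive algorithm of~\cite{CH26}.

\begin{quote}
\textbf{Algorithm 1} (accuracy $\rho$). Call the oracle on $(u,\rho,\delta/M)$ for each unit $u$. Return the $K$ units with the largest estimates, breaking ties arbitrarily.
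\end{quote}

\begin{lemma}\label{lem:round}
Suppose that $|\htau(u)-\tau(u)|\le\rho$ for all $u$, and that every closed interval of length $2\rho$ contains at most $B$ effects. Then any set $S$ of $K$ units with the largest estimates has $V(S)\ge V^*-\rho B$.
\end{lemma}

\begin{proof}
Let $\theta$ be the smallest estimate in $S$, and round every true effect in $[\theta-\rho,\theta+\rho]$ to $\theta$. Every other effect is strictly on the same side of $\theta$ as its estimate. So now the effects in $S$ are at least $\theta$ and the rest are at most $\theta$, which makes $S$ optimal. Undoing the rounding moves at most $B$ effects by at most $\rho$ each, so it raises $V(T)-V(S)$ by at most $\rho B$ for any allocation $T$.
\end{proof}

The bound is attained. Take $K=1$ and two units with effects $\theta\pm\rho$, both estimated as $\theta$. Then $B=2$, and choosing the worse unit loses $2\rho$.

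\section{The Sample Complexity of Allocation}

Evenly spaced effects give the plainest example of the gap between allocation and estimation; compare~\cite[Theorem~6]{CH26}. Our lower bounds are for \emph{Bernoulli samples}: each sample from unit $u$ is an independent bit with mean $\tau(u)$, and the algorithm may sample adaptively.

\begin{theorem}\label{thm:uniform}
Let the effects be $1/M,2/M,\dots,1$ in any order, and let $\kappa=K/M$.
\begin{enumerate}
\item[(1)] With probability at least $1-\delta$, Algorithm~1 finds a $(1-\epsilon)$-optimal allocation from $O\big(M\ln(2M/\delta)/(\kappa\epsilon)\big)$ samples.
\item[(2)] Let $M\ge4$ and $\epsilon\le1/12$. Suppose an algorithm estimates each effect to within $\epsilon$ with probability at least $3/4$, both on this instance and on every instance obtained by raising one effect by $3\epsilon$. Then it takes $\Omega(M/\epsilon^2)$ Bernoulli samples in expectation on this instance.
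\end{enumerate}
\end{theorem}

We prove the main theorem first and then return to this example.

\subsection{Regular distributions}

\begin{theorem}[Main theorem]\label{thm:main}
Let the effects be $r$-regular with constant $c$, let $K\le M$ be any budget, and let
\[
0<\rho\le\min\Big\{r,\ \frac{\epsilon v}{2cr}\Big\}.
\]
Then Algorithm~1 uses $O(M\ln(2M/\delta)/\rho^2)$ samples and returns a $(1-\epsilon)$-optimal allocation with probability at least $1-\delta$. In particular, if $r=\Theta(\sqrt\epsilon)$, we may take $\rho=\Theta(\sqrt\epsilon)$ and use $O(M\ln(2M/\delta)/\epsilon)$ samples, with a constant depending only on $c$, $v$ and $r/\sqrt\epsilon$.
\end{theorem}

\begin{proof}
The sample count is that of $M$ oracle calls. By a union bound, all estimates have error at most $\rho$ with probability at least $1-\delta$. Since $\rho\le r$, Lemma~\ref{lem:round} then applies with $B=2crM$, and the loss is at most $2c\rho rM\le\epsilon V^*$.
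\end{proof}

With $r=\rho=\gamma\sqrt\epsilon$, the condition becomes $\gamma\le\sqrt{v/(2c)}$. The proof in~\cite{CH26}, and the explicit statement in their Theorem~8, take $\gamma=\sqrt{v/(8c)}$ (their optimal value is normalized by $M$ at that point). Theorem~\ref{thm:main} covers this choice for every $c$. It also allows twice the error, and hence a quarter of the samples.

For the lower bounds we use a standard change of measure~\cite[Lemma~1]{KCG16}. Write $\kl(p,q)$ for the relative entropy between bits with means $p$ and $q$. Suppose two Bernoulli instances differ only at unit $u$, where the effects are $p,q\in(0,1)$, and an algorithm stops almost surely. If an event determined by its output has probabilities $a$ and $b$ on the two instances, then $n_u\,\kl(p,q)\ge\kl(a,b)$. Here $n_u$ is the expected number of samples from $u$ on the first instance. Since $\kl(p,q)\le(p-q)^2/(q(1-q))$ and $\kl(3/4,1/4)\ge1/2$, we get
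\begin{equation}\label{eq:two}
n_u\ge\frac{3}{32(p-q)^2}\qquad\text{whenever } a\ge\tfrac34,\quad b\le\tfrac14,\quad q\in[\tfrac14,\tfrac34].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(1) Here $v\ge\kappa/2$. Take $\rho=\sqrt{\kappa\epsilon/8}$. If $2\rho<1/M$, estimates with error at most $\rho$ rank all units correctly. Otherwise an interval of length $\ell\ge2\rho$ contains at most $\ell M+1\le2\ell M$ effects, and Theorem~\ref{thm:main} applies with $r=\rho$ and $c=2$.

(2) At least $\lfloor M/4\rfloor$ units $u$ have an effect $p\in[1/4,1/2]$. For each of them, apply~\eqref{eq:two} with $q=p+3\epsilon$ and the event $|\htau(u)-p|\le\epsilon$. This gives $n_u\ge1/(96\epsilon^2)$. Now sum over these units.
\end{proof}

\subsection{Small budgets}\label{sec:small}

The constant in the main theorem depends on the budget through $v$, here as in~\cite{CH26}. A version with no such dependence would be false.

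\begin{claim}
Let $\epsilon\le1/16$, $M=\lceil\epsilon^{-1/2}\rceil$ and $K=1$. Suppose an algorithm is $(1-\epsilon)$-optimal with probability at least $3/4$ on every instance that is $\sqrt\epsilon$-regular with constant $3$. Then on some such instance it takes $\Omega(\epsilon^{-2})$ Bernoulli samples in expectation, although $M\ln(8M)/\epsilon=O(\epsilon^{-3/2}\ln(1/\epsilon))$.
\end{claim}

\begin{proof}
Let $\tau(i)=i/(2(M-1))$ for $i<M$, and consider the two instances with $\tau(M)=1/2\pm\epsilon$. In both, an interval of length $\ell\ge2\sqrt\epsilon$ contains at most $2\ell M+2\le3\ell M$ effects. In the first, only $\{M\}$ is $(1-\epsilon)$-optimal, because $(1-\epsilon)(1/2+\epsilon)>1/2$. In the second, $\{M\}$ is not $(1-\epsilon)$-optimal, because $1/2-\epsilon<(1-\epsilon)/2$. Apply~\eqref{eq:two} to the event that the output is $\{M\}$.
\end{proof}

\subsection{Removing the logarithm}\label{sec:log}

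The informal bound $O(M/\epsilon)$ in~\cite{CH26} suppresses a factor $\ln M$. For sample means and constant $\delta$, it holds as written. The separate argument below combines the comparison of estimated values in~\cite{CoH22}, the offset device of~\cite{LRS15}, and an integral form of the peeling in~\cite{AT07}.

\begin{theorem}
Let the effects be $r$-regular with constant $c$, and let $0<\rho\le\min\{r,\epsilon v/(4cr)\}$. Let each $\htau(u)$ be the average of $n=\lceil2\ln(2/\delta)/\rho^2\rceil$ independent samples in $[0,1]$ with mean $\tau(u)$. Then the set $S$ of $K$ units with the largest estimates is $(1-\epsilon)$-optimal with probability at least $1-\delta$. In particular, if $r=\Theta(\sqrt\epsilon)$, then $O(M\ln(2/\delta)/\epsilon)$ samples suffice, with a constant depending only on $c$, $v$ and $r/\sqrt\epsilon$.
\end{theorem}

\begin{proof}
Let $S^*$ be an optimal allocation, with smallest effect $\tau_K$. Put $d_u=|\tau(u)-\tau_K|$, $e_u=|\htau(u)-\tau(u)|$ and $L=V^*-V(S)$. Since $|S|=|S^*|$, we have $L=\sum_{u\in S\triangle S^*}d_u$. Since $S$ maximizes the estimated value, $L\le\sum_{u\in S\triangle S^*}e_u$. Therefore
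\[
L=2L-L\le\sum_u\max\{2e_u-d_u,\,0\}=\int_0^\infty\big|\{u:d_u\le s<2e_u\}\big|\,ds .
\]
Let $B=2crM$. By regularity, at most $2cM\max\{r,s\}\le B\max\{1,s/\rho\}$ units have $d_u\le s$. So the integral over $[0,\rho]$ is at most $\rho B$. Hoeffding's inequality~\cite{Hoe63} gives $\Pr[2e_u>s]\le2\exp(-ns^2/2)$. Hence the rest of the integral has expectation at most
\[
\int_\rho^\infty\frac{2Bs}{\rho}\exp(-ns^2/2)\,ds=\frac{2B}{n\rho}\exp(-n\rho^2/2)\le\frac{\delta B}{n\rho}\le\delta\rho B,
\]
where the last step uses $n\rho^2\ge1$. By Markov's inequality, $L\le2\rho B\le\epsilon V^*$ with probability at least $1-\delta$.
\end{proof}

\begin{thebibliography}{KCG16}

\bibitem[AT07]{AT07}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
\emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[CH26]{CH26}
S.~Casacuberta and M.~Hardt.
Good allocations from bad estimates.
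arXiv:2601.05597, 2026.

\bibitem[CoH22]{CoH22}
D.~Coey and K.~Hung.
Empirical Bayes selection for value maximization.
arXiv:2210.03905, 2022. Numbering follows the version dated January 2023.

\bibitem[Eve63]{Eve63}
H.~Everett III.
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11(3):399--417, 1963.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[LC17]{LC17}
A.~Luedtke and A.~Chambaz.
Faster rates for policy learning.
arXiv:1704.06431, 2017.

\bibitem[LRS15]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
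Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[NP33]{NP33}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[QM11]{QM11}
M.~Qian and S.~A. Murphy.
Performance guarantees for individualized treatment rules.
\emph{Annals of Statistics}, 39(2):1180--1210, 2011.

\bibitem[Q+26]{Q26}
Z.~Qin, Q.~Qin, E.~Li, T.~Wei, Y.~Sun, and Z.~Fan.
Hidden Cartographer: Hidden state guided data selection for dual budgeted instruction tuning.
arXiv:2610.25215, 2026.

\bibitem[Wil63]{Wil63}
J.~H. Wilkinson.
\emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.

\end{thebibliography}

\end{document}
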